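\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\roman*)}

\newcommand*\D{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\df}{\coloneqq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title[Existence of Measure-Valued CARMA Processes]{Existence of Measure-Valued CARMA Processes: an Elementary Proof, and a Counterexample in General Banach Spaces}
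\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the existence theorem of Benth, Karbach and Khedher for linear state-space equations driven by L\'evy subordinators in separable Banach spaces, on which their measure-valued CARMA processes are built. Under their hypotheses, with the semigroup assumed to preserve the cone, we prove that weak solutions are unique, cone-valued and given by variation of constants, and we characterize when a solution exists. The proof rests on real subordinators and Fubini's theorem, and needs no theory of Banach-valued stochastic integration. In separable Banach spaces of measures, such as $L^1$, the solution always exists as an absolutely convergent series. In general Banach spaces the existence assertion is false: we give a counterexample in $L^1(\R;\ell^2)$, and obtain one from every admissible subordinator of infinite variation.
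\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we give an elementary construction of the continuous-time autoregressive moving-average (CARMA) processes with values in positive measures that were introduced by Benth, Karbach and Khedher~\cite{BKK}. Their main result, \cite[Proposition~2.1]{BKK}, is stated for cones in general separable Banach spaces. It cannot be proved at that strength, because its existence assertion is false. We prove its other assertions in full generality for cone-preserving semigroups, determine when existence holds, and recover the whole statement in the measure-valued setting.

\subsection{CARMA Processes and Their State-Space Equation}

Let $K$ be a cone in a separable Banach space $B$, and let $L$ be a $K$-valued L\'evy process with triplet $(\gamma,0,\ell)$ and jump measure $N$. A CARMA process is an output $Y_t=\cC X_t$ of the equation
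\begin{align}\label{eq:state}
\D X_t=\cA X_t\D t+\cE\D L_t,\qquad X_0=x\in K^p,
\end{align}
where $\cA$ is a companion operator matrix generating a semigroup $(\cS_t)_{t\ge0}$ on $B^p$. The companion form plays no role in the existence theory. Under hypotheses recalled in Assumption~\ref{ass}, \cite[Proposition~2.1]{BKK} asserts that \eqref{eq:state} has a unique analytically weak solution, that this solution stays in $K^p$, and that
\begin{align}\label{eq:voc}
X_t&=\cS_tx+\int_0^t\cS_{t-s}\cE\gamma\D s+\int_0^t\!\!\int_{D_0}\cS_{t-s}\cE z\,\tilde N(\D s,\D z)\nonumber\\
&\quad+\int_0^t\!\!\int_{\{\norm z>1\}}\cS_{t-s}\cE z\,N(\D s,\D z).
\end{align}
Here $D_0\df\{z:0<\norm z\le1\}$ and $\tilde N\df N-\D s\,\ell(\D z)$. Under Assumption~\ref{ass}, we show the following.
\begin{enumerate}
\item A measurable process is a weak solution if and only if it satisfies \eqref{eq:voc}. It is then unique and $K^p$-valued. A solution exists if and only if, for each $t$, the pathwise integral $\int_0^t\cS_{t-s}(x+\cE L_s)\D s$ lies in $D(\cA)$ almost surely (Theorem~\ref{thm:main}).
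\item A c\`adl\`ag solution exists if $L$ has finite variation or if $\cA$ is bounded (Proposition~\ref{prop:exist}). Finite variation is automatic for cones of positive measures (Proposition~\ref{prop:measure}).
\item If $K$ is proper and $L$ has infinite variation, then an isometric copy of $L$ in $L^1(\R;B)$ drives an equation that meets all hypotheses of \cite[Proposition~2.1]{BKK} and has no solution (Theorem~\ref{thm:counter}).
\end{enumerate}
The idea behind i) is that a positive functional turns the right-hand side of \eqref{eq:voc} into a sum of non-negative terms, to which Tonelli's theorem applies path by path. We do not discuss the moment and stationarity results of~\cite{BKK}.

\subsection{Stochastic Cauchy Problems in Banach Spaces}

The proof in~\cite{BKK} relies on the integration theory of Riedle and van Gaans~\cite{RvG}. It checks that $(s,z)\mapsto\cS_{t-s}\cE z$ is Pettis integrable, infers stochastic integrability with a reference to \cite[Theorem~5.2]{RvG}, and concludes by \cite[Theorem~7.2]{RvG}. Our counterexample shows that the middle step fails in the form used in~\cite{BKK}.

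The link between weak solutions and variation of constants is well known. It is due to Ball~\cite{Ball} for deterministic equations; see \cite{CM,PZ} for L\'evy noise in Hilbert spaces, and \cite{BvN,RvG} for Wiener and L\'evy noise in Banach spaces. Our contribution here is a short proof for subordinators that uses none of these results. Rewriting a stochastic convolution by integration by parts is classical, see~\cite{DPZ}, and our scalar convolution is a cylindrical solution in the spirit of Applebaum and Riedle~\cite{AR}.

That noise of finite variation permits a pathwise construction is noted in \cite[Remark~2.1]{BKK}. Additivity of the norm on a cone was exploited for subordinators by P\'erez-Abreu and Rocha-Arteaga~\cite{PR,RA}. For Brownian noise, Dettweiler and van Neerven~\cite{DvN} used a shift group to produce equations without solutions, and our counterexample borrows this choice of semigroup.

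\subsection{Layout of the Article}

Section~\ref{sec:state} treats the state-space equation on general cones. Section~\ref{sec:measure} applies the results to measure-valued CARMA processes. Section~\ref{sec:counter} contains the counterexample.

\section{State-Space Equations on Cones in Banach Spaces}\label{sec:state}

In this section, we first solve \eqref{eq:state} one functional at a time, and then compare this scalar solution with an arbitrary weak solution.

\subsection{L\'evy Subordinators and Weak Solutions}

Banach spaces are real, and cones are closed and convex. The dual cone $K^*$ consists of the \emph{positive} functionals, that is, those which are non-negative on $K$. As in~\cite{BKK}, $K$ is \emph{proper} if $K\cap(-K)=\{0\}$ and $K-K=B$. L\'evy processes are adapted and c\`adl\`ag, triplets refer to truncation on $D_0$, and the jump measure $N$ is a Poisson random measure with intensity $\D s\,\ell(\D z)$.

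\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $B$ is a separable Banach space and $K\subseteq B$ is a cone with $B^*=K^*-K^*$.
\item $L$ is a L\'evy process in $B$ with triplet $(\gamma,0,\ell)$, and $\ell$ is concentrated on $K$. There is a \emph{Pettis centering} $I_\ell\in B$: every $f\in B^*$ is $\ell$-integrable on $D_0$, with integral $\ip f{I_\ell}$. Moreover, $\gamma_0\df\gamma-I_\ell\in K$.
\item $\cA$ generates a strongly continuous semigroup $(\cS_t)_{t\ge0}$ on $B^p$ with $\cS_t(K^p)\subseteq K^p$, the operator $\cE\in\cL(B,B^p)$ maps $K$ into $K^p$, and $x\in K^p$.
\end{enumerate}
\end{assumption}

\begin{remark}
These are the hypotheses of \cite[Proposition~2.1]{BKK}, with two differences. First, $K$ need not be proper. Second, \cite{BKK} assumes that $\cA$ is quasi-monotone, and uses this only to infer $\cS_t(K^p)\subseteq K^p$. That inference is valid for cones with interior points but not for all cones~\cite{LV}, so we assume the invariance directly. No valid case is lost. Indeed, if the processes \eqref{eq:voc} started at $nx$, $n\in\mathbb N$, lie in $K^p$, then dividing by $n$ and letting $n\to\infty$ gives $\cS_tx\in K^p$.
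\end{remark}

We use the notation
\begin{align*}
U_t\df x+\cE L_t,\qquad \cR_ty\df\int_0^t\cS_ry\D r,\qquad Z_t\df\int_0^t\cS_{t-r}U_r\D r.
\end{align*}
The last integral is a pathwise Bochner integral, so $Z$ is continuous and adapted. Recall from \cite[Lemma~II.1.3]{EN} that $\cR_t$ maps into $D(\cA)$ and
\begin{align}\label{eq:AR}
\cA\cR_ty=\cS_ty-y,\qquad y\in B^p.
\end{align}

\begin{definition}\label{def:weak}
A jointly measurable $B^p$-valued process $X$ is a \emph{weak solution} of \eqref{eq:state} if, for each $g\in D(\cA^*)$ and $t\ge0$, almost surely the integral below exists and
\begin{align}\label{eq:weak}
\ip g{X_t}=\ip g{U_t}+\int_0^t\ip{\cA^*g}{X_s}\D s.
\end{align}
\end{definition}

As in~\cite{BKK}, formula \eqref{eq:voc} is understood in the Pettis sense: for each $g\in(B^p)^*$, it holds almost surely after $g$ is applied to every term and integrand.

We use Fubini's theorem without comment to pass from ``for each $r$, almost surely'' to ``almost surely, for almost every $r$''. We also need the following fact.
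\begin{itemize}
\item[(S)] A random vector $V$ lies almost surely in a cone $C$ of a separable Banach space if $\ip gV\ge0$ almost surely for each $g\in C^*$.
\end{itemize}
Indeed, the open sets $\{g<0\}$, $g\in C^*$, cover the complement of $C$ by the Hahn--Banach theorem, and by separability countably many of them suffice.

\subsection{The Scalar Convolution}

Almost surely, all jumps of $L$ lie in $K$. We collect the initial value, the drift and the jumps in one positive random measure $\mu$ on $[0,\infty)\times K^p$, defined by
\begin{align*}
\int\varphi(s,y)\D\mu\df\varphi(0,x)+\int_0^\infty\varphi(s,\cE\gamma_0)\D s+\sum_{s:\,\Delta L_s\ne0}\varphi(s,\cE\Delta L_s).
\end{align*}
For $f\in B^*$, the real L\'evy process $\ip fL$ has no Gaussian part, its L\'evy measure integrates $1\wedge|\cdot|$, and its drift is $\ip f{\gamma_0}$. Such a process is its drift plus the absolutely convergent sum of its jumps \cite[Theorem~19.3]{Sato}. Hence, for each $g\in(B^p)^*$ and $t\ge0$, almost surely
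\begin{align}\label{eq:U}
\ip g{U_t}=\int_{\{s\le t\}}\ip gy\D\mu.
\end{align}
The \emph{scalar convolution} is
\begin{align}\label{eq:xi}
\xi_t(g)\df\int_{\{s\le t\}}\ip g{\cS_{t-s}y}\D\mu=\ip g{\cS_tx+\cR_t\cE\gamma_0}+\sum_{s\le t}\ip g{\cS_{t-s}\cE\Delta L_s}.
\end{align}
For each $g$ and $t$, this sum converges absolutely almost surely; on the exceptional set we put $\xi_t(g)=0$. To see the convergence, we may take $g$ positive. There are finitely many jumps outside $D_0$ up to time $t$, and the sum over the others has expectation
\begin{align}\label{eq:comp}
\int_0^t\!\!\int_{D_0}\ip g{\cS_r\cE z}\,\ell(\D z)\D r=\ip g{\cR_t\cE I_\ell}<\infty.
\end{align}
By linearity, \eqref{eq:comp} holds for all $g$, with absolute convergence. The compensator in \eqref{eq:voc} therefore just replaces $\gamma$ by $\gamma_0$, and \eqref{eq:voc} says exactly that
\begin{align}\label{eq:voc2}
\ip g{X_t}=\xi_t(g)\quad\text{almost surely, for each }g\in(B^p)^*.
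\end{align}

The next lemma contains the main computation.

\begin{lemma}\label{lem:tonelli}
Let Assumption~\ref{ass} hold, and let $t\ge0$ and $g\in(B^p)^*$. Almost surely, $r\mapsto\xi_r(g)$ is integrable on $[0,t]$ and
\begin{align}\label{eq:one}
\int_0^t\xi_r(g)\D r=\ip g{Z_t}.
\end{align}
If $g\in D(\cA^*)$, then almost surely
\begin{align}\label{eq:two}
\xi_t(g)=\ip g{U_t}+\ip{\cA^*g}{Z_t}.
\end{align}
\end{lemma}

\begin{proof}
Let $g$ be positive. Since $\int_s^t\cS_{r-s}y\D r=\cR_{t-s}y=\int_s^t\cS_{t-r}y\D r$, Tonelli's theorem and \eqref{eq:U} give
\begin{align*}
\int_0^t\xi_r(g)\D r=\int_{\{s\le t\}}\ip g{\cR_{t-s}y}\D\mu=\int_0^t\ip{\cS_{t-r}^*g}{U_r}\D r=\ip g{Z_t}<\infty.
\end{align*}
Taking differences, we obtain these identities for all $g$, with absolutely convergent integrals. Now replace $g$ by $\cA^*g$. By \eqref{eq:AR} and \eqref{eq:U}, the second expression becomes $\xi_t(g)-\ip g{U_t}$.
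\end{proof}

A routine smoothing argument lets us work with test functionals in $\cD\df\bigcap_nD((\cA^*)^n)$.

\begin{lemma}\label{lem:smooth}
Let Assumption~\ref{ass} hold and fix $t\ge0$. If a random vector $X_t$ satisfies $\ip g{X_t}=\xi_t(g)$ almost surely for each $g\in\cD$, then it satisfies \eqref{eq:voc2}.
\end{lemma}

\begin{proof}
Given $g\in(B^p)^*$, put $\ip{g_n}y\df\int\rho_n(u)\ip g{\cS_uy}\D u$, where $\rho_n\in C_c^\infty(0,1/n)$ is a probability density. Integration by parts shows that $\cA^*g_n$ is given by the same formula with $-\rho_n'$ in place of $\rho_n$. Iterating, we find $g_n\in\cD$. The $g_n$ are bounded in norm and converge to $g$ pointwise. So in the identity $\ip{g_n}{X_t}=\xi_t(g_n)$, only the sum over the jumps in $D_0$ needs attention.

By \eqref{eq:comp}, $\varphi(r,z)\df\ip g{\cS_r\cE z}$ is integrable on $[0,t+1]\times D_0$. Translation is continuous in $L^1$, so $\ip{g_n}{\cS_r\cE z}=\int\rho_n(u)\varphi(r+u,z)\D u$ tends to $\varphi$ in $L^1([0,t]\times D_0,\D r\,\ell(\D z))$. The corresponding sums over jumps thus converge in $L^1(\mathbb P)$.
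\end{proof}

\subsection{Uniqueness, Representation and Cone-Invariance}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For a jointly measurable $B^p$-valued process $X$, the following are equivalent:
\begin{enumerate}
\item $X$ is a weak solution of \eqref{eq:state};
\item for each $t\ge0$, $X_t$ satisfies the variation-of-constants formula \eqref{eq:voc};
\item for each $t\ge0$, almost surely $Z_t\in D(\cA)$ and $X_t=U_t+\cA Z_t$.
\end{enumerate}
A weak solution exists if and only if $Z_t\in D(\cA)$ almost surely for each $t$, or equivalently, if and only if the right-hand side of \eqref{eq:voc} defines a $B^p$-valued random variable for each $t$. It is then unique up to modification, and it has a progressively measurable modification that remains in $K^p$ for all $t\ge0$.
\end{theorem}

\begin{proof}
ii) $\Rightarrow$ i). For $g\in D(\cA^*)$, \eqref{eq:voc2} and Lemma~\ref{lem:tonelli} give
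\begin{align*}
\int_0^t\ip{\cA^*g}{X_s}\D s=\int_0^t\xi_s(\cA^*g)\D s=\ip{\cA^*g}{Z_t}=\ip g{X_t}-\ip g{U_t}.
\end{align*}

i) $\Rightarrow$ ii). Let $g\in\cD$. Equation \eqref{eq:weak} at time $r\le t$, with the test functional $\cS_{t-r}^*g$, reads
\begin{align*}
\ip g{\cS_{t-r}X_r}=\ip g{\cS_{t-r}U_r}+\int_0^r\ip{\cA^*g}{\cS_{t-r}X_s}\D s.
\end{align*}
We integrate over $r\in[0,t]$ and interchange the two integrals. This is clearly allowed if $X$ has locally Bochner integrable paths, and Lemma~\ref{lem:fubini} below allows it in general. By \eqref{eq:AR}, the last term becomes $\int_0^t\ip g{\cS_{t-s}X_s-X_s}\D s$. After cancellation,
\begin{align}\label{eq:primitive}
\int_0^t\ip g{X_s}\D s=\ip g{Z_t}.
\end{align}
Apply this to $\cA^*g\in\cD$, insert it into \eqref{eq:weak}, and compare with \eqref{eq:two}. We get $\ip g{X_t}=\xi_t(g)$, and Lemma~\ref{lem:smooth} yields \eqref{eq:voc2}.

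ii) $\Leftrightarrow$ iii). We prove this for a fixed $t$ and any random vector $X_t$. By \eqref{eq:two} and Lemma~\ref{lem:smooth}, \eqref{eq:voc2} holds if and only if $\ip g{X_t-U_t}=\ip{\cA^*g}{Z_t}$ almost surely for each $g\in D(\cA^*)$. The graph of $\cA$ is a closed subspace, and the functionals vanishing on it are exactly the maps $(y,w)\mapsto\ip gw-\ip{\cA^*g}y$ with $g\in D(\cA^*)$. By (S), the condition thus says that $(Z_t,X_t-U_t)$ lies in this graph almost surely.

Uniqueness follows from iii), and the last step shows that the two existence conditions are equivalent and necessary. Suppose that they hold. Then $U_t+\cA Z_t\in K^p$ almost surely by (S), because $\xi_t(g)\ge0$ for positive $g$. Put $X_t\df U_t+\lim_nn(\cS_{1/n}Z_t-Z_t)$ wherever the limit exists and the result lies in $K^p$, and $X_t\df0$ elsewhere. This process is progressively measurable and $K^p$-valued, and it satisfies iii).
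\end{proof}

Weak solutions are often required to have locally Bochner integrable paths, and for such solutions the next lemma is trivial. We include it because~\cite{BKK} states no such requirement. Its proof is the standard sign-reversal argument for random series, see~\cite{Kah}.

\begin{lemma}\label{lem:fubini}
Let $X$ be a weak solution, $t\ge0$, and $m(h)\df\int_0^t|\ip h{X_s}|\D s$ for $h\in(B^p)^*$. Then $\sup_{r\le t}m(\cS_r^*g)<\infty$ almost surely for each $g\in\cD$.
\end{lemma}

\begin{proof}
For $h\in D(\cA^*)$, both $m(\cA^*h)$ and $m(h)$ are almost surely finite by Definition~\ref{def:weak}. Since $\lambda-\cA^*$ is onto for large $\lambda$, we have $m(h)<\infty$ almost surely for each $h\in(B^p)^*$.

For $g\in\cD$, the identity $\cS_r^*g-g=\cR_r^*\cA^*g$ and induction show that $r\mapsto\cS_r^*g$ is smooth in norm. The smooth, even, periodic function $\theta\mapsto\cS^*_{t\sin^2\theta}\,g$ therefore equals $\sum_{k\ge0}c_k\cos k\theta$ with $\norm{c_k}=O(k^{-4})$. Put $h_k\df(1+k^2)c_k$, so that $\sum_k\norm{h_k}<\infty$.

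Give the sign sequences $(\varepsilon_k)$ the uniform product measure. By Fubini's theorem, for almost every $\omega$ there is $M<\infty$ such that $m(\sum_k\varepsilon_kh_k)\le M$ on a set of sequences of measure greater than $1/2$. For each $k$, this set contains two sequences that differ only in the $k$th sign. Hence $m(h_k)\le M$, and $m(\cS_r^*g)\le\sum_km(c_k)\le M\sum_k(1+k^2)^{-1}$ for all $r\le t$.
\end{proof}

\subsection{Existence of the State Process}

We say that $L$ has \emph{finite variation} if $\int_{D_0}\norm z\,\ell(\D z)<\infty$. By Campbell's theorem \cite[Section~3.2]{Kin}, for each $t>0$ the sum $\sum_{s\le t}\norm{\Delta L_s}$ is almost surely finite in this case, and almost surely infinite otherwise.

\begin{proposition}\label{prop:exist}
Let Assumption~\ref{ass} hold. In each of the following cases, \eqref{eq:state} has a c\`adl\`ag adapted weak solution. It is unique, satisfies \eqref{eq:voc}, and almost surely remains in $K^p$ for all $t\ge0$.
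\begin{enumerate}
\item $L$ has finite variation. Then
\begin{align}\label{eq:series}
X_t=\cS_tx+\cR_t\cE\gamma_0+\sum_{s\le t}\cS_{t-s}\cE\Delta L_s.
\end{align}
\item $\cE(B)\subseteq D(\cA)$, for instance because $\cA$ is bounded. Then
\begin{align*}
X_t=\cS_tx+\cE L_t+\int_0^t\cS_{t-s}\cA\cE L_s\D s.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
i) The semigroup is bounded on compact intervals. Hence, almost surely, the series converges absolutely and locally uniformly in $t$. It defines a c\`adl\`ag adapted process, which satisfies \eqref{eq:voc2} by \eqref{eq:xi}.

ii) The operator $\cA\cE$ is bounded by the closed graph theorem. As $\cA$ is closed, $Z_t\in D(\cA)$, and by \eqref{eq:AR} the stated c\`adl\`ag process is $U_t+\cA Z_t$.

In both cases, the remaining claims follow from Theorem~\ref{thm:main} and right-continuity.
\end{proof}

\begin{remark}
If $B$ is a Hilbert space, then $\int_{D_0}\norm z^2\ell(\D z)<\infty$, and the It\^o isometry defines the compensated integral in \eqref{eq:voc}, see~\cite{PZ}. So the existence condition of Theorem~\ref{thm:main} also holds in this classical case.
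\end{remark}

\section{Measure-Valued CARMA Processes}\label{sec:measure}

In this section, we turn to the space $M(E)$ of finite signed measures on a Polish space $E$, with the total variation norm and the cone $M_+(E)$. The norm of a positive measure is its total mass, which is a linear functional. This is all we need.

\subsection{Separable Spaces of Measures}

\begin{proposition}\label{prop:measure}
Let $K$ be a cone in a separable Banach space $B$, and suppose that some $f_0\in B^*$ satisfies
\begin{align}\label{eq:mass}
\norm z\le\ip{f_0}z,\qquad z\in K.
\end{align}
Let parts ii) and iii) of Assumption~\ref{ass} hold. Then the series \eqref{eq:series} is the unique weak solution of \eqref{eq:state}. It is c\`adl\`ag, satisfies \eqref{eq:voc}, and remains in $K^p$. If $\cC\in\cL(B^p,B)$ maps $K^p$ into $K$, then the output $Y_t=\cC X_t$ remains in $K$.
\end{proposition}

\begin{proof}
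Every $f\in B^*$ is the difference of the positive functionals $f+\norm ff_0$ and $\norm ff_0$, so part i) of Assumption~\ref{ass} holds. Moreover, $\int_{D_0}\norm z\,\ell(\D z)\le\ip{f_0}{I_\ell}<\infty$. Now apply Proposition~\ref{prop:exist}~i).
\end{proof}

With $f_0$ the total mass, \eqref{eq:mass} holds for every separable closed subspace $B\subseteq M(E)$ and $K=B\cap M_+(E)$. This includes $B=L^1(E)$. We thus obtain the Ornstein--Uhlenbeck and measure-valued CARMA processes of \cite[Section~3.2]{BKK} for every cone-preserving semigroup, with no further condition on the noise. Condition \eqref{eq:mass} also holds for proper cones in finite dimensions and for the cone of positive trace-class operators.

\subsection{Paths in the Space of All Finite Measures}

For a single path of the noise, the argument needs neither probability nor separability. Let $B=M(E)$ and $K=M_+(E)$, and let part iii) of Assumption~\ref{ass} hold. Consider a path $L_t=t\gamma_0+\sum_{s\le t}\Delta L_s$ of finite measures with $\gamma_0,\Delta L_s\in M_+(E)$. Taking total masses gives $\sum_{s\le t}\norm{\Delta L_s}\le\norm{L_t}$. So \eqref{eq:series} defines a c\`adl\`ag path $X_t=\int_{\{s\le t\}}\cS_{t-s}y\D\mu$ in $K^p$. By Fubini's theorem, the closedness of $\cA$ and \eqref{eq:AR},
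\begin{align*}
\cA\int_0^tX_r\D r=\cA\int_{\{s\le t\}}\cR_{t-s}y\D\mu=\int_{\{s\le t\}}(\cS_{t-s}y-y)\D\mu=X_t-U_t,
\end{align*}
which implies \eqref{eq:weak}. For any c\`adl\`ag solution, the computation leading to \eqref{eq:primitive} is valid for all $g\in D(\cA^*)$. These functionals separate points, so $X$ is the only c\`adl\`ag solution. This statement concerns a fixed path, and we make no claim here about measurability in $\omega$.

\section{Subordinators of Infinite Variation}\label{sec:counter}

In this section, we show that the existence condition in Theorem~\ref{thm:main} can fail. Jumps with non-summable norms may still have a convergent sum. If the semigroup moves them to disjoint parts of an $L^1$-space, however, their norms add up.

\subsection{Non-Existence for the Translation Semigroup}

We use two classical facts on a cone $K$ in a Banach space $B$, see \cite[Chapter~2]{AT}. By Krein's theorem, $B^*=K^*-K^*$ if and only if there is a constant $c$ such that
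\begin{align}\label{eq:normal}
\norm y\le c\norm z\qquad\text{whenever }y\in K\text{ and }z-y\in K.
\end{align}
By the Krein--\v Smulian theorem, if $B=K-K$, then every $b\in B$ is a difference of two elements of $K$ whose norms are at most a fixed multiple of $\norm b$. In Banach lattices, such as those of Section~\ref{sec:example}, all these properties are elementary.

Let $\hat B\df L^1(\R;B)$, and let $\hat K$ be the cone of functions with values in $K$ almost everywhere. Let $\cA$ be the generator of the translation semigroup $\cS_tv\df v(\cdot+t)$ on $\hat B$. For $h\in L^1(\R)$ and $z\in B$, we write $h\otimes z$ for the function $u\mapsto h(u)z$.

\begin{theorem}\label{thm:counter}
Let parts i) and ii) of Assumption~\ref{ass} hold, let $K$ be proper, and suppose that $\int_{D_0}\norm z\,\ell(\D z)=\infty$. Then there is a probability density $h$ on $\R$ for which the equation
\begin{align*}
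\D X_t=\cA X_t\D t+\D\hat L_t,\qquad X_0=0,\qquad\text{where }\hat L_t\df h\otimes L_t,
\end{align*}
has the following properties.
\begin{enumerate}
\item It satisfies Assumption~\ref{ass} in $(\hat B,\hat K)$ with $p=1$ and $\cE$ the identity, the cone $\hat K$ is proper, and $\cA$ is quasi-monotone.
\item No $\hat B$-valued random variable satisfies \eqref{eq:voc} at $t=1$, and there is no weak solution.
\end{enumerate}
\end{theorem}

\begin{proof}
i) This part holds for every probability density $h$. The space $\hat B$ is separable. Both \eqref{eq:normal} and $K\cap(-K)=\{0\}$ pass pointwise from $K$ to $\hat K$, so in particular $\hat K^*$ generates $\hat B^*$. Every element of $\hat B$ is an absolutely convergent series of functions $\mathbf 1_A\otimes b$, and decomposing each $b$ gives $\hat B=\hat K-\hat K$.

The map $Jz\df h\otimes z$ is a linear isometry with $J(K)\subseteq\hat K$. Hence $\hat L$ has triplet $(J\gamma,0,\ell\circ J^{-1})$ and Pettis centering $JI_\ell$, and $J\gamma_0\in\hat K$. The translation semigroup is strongly continuous and preserves $\hat K$. Finally, if $v\in D(\cA)\cap\hat K$, $g\in\hat K^*$ and $\ip gv=0$, then $\ip g{\cA v}=\lim_{t\downarrow0}\ip g{\cS_tv}/t\ge0$. This is quasi-monotonicity.

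ii) We have $\sum_{s\le1}\norm{\Delta L_s}=\infty$ almost surely. For $n\ge1$, choose $\eta_n>0$ such that the finite random set $T_n\df\{s\le1:\norm{\Delta L_s}>\eta_n\}$ satisfies $\sum_{s\in T_n}\norm{\Delta L_s}\ge4^n$ with probability at least $1-2^{-n}$. Next, choose $\delta_n>0$ such that distinct points of $T_n$ are more than $\delta_n$ apart with probability at least $1-2^{-n}$. Put
\begin{align*}
h_n\df\delta_n^{-1}\mathbf 1_{[0,\delta_n]},\qquad h\df\sum_{n\ge1}2^{-n}h_n,\qquad V_n\df2^{-n}\sum_{s\in T_n}\cS_{1-s}(h_n\otimes\Delta L_s).
\end{align*}
With probability at least $1-2^{1-n}$, both events occur. The terms of $V_n$ then have disjoint supports, so
\begin{align*}
\norm{V_n}=2^{-n}\sum_{s\in T_n}\norm{\Delta L_s}\ge2^n.
\end{align*}

Suppose that $X_1$ satisfies \eqref{eq:voc}, that is, \eqref{eq:voc2}. Since $h\ge2^{-n}h_n$, for each $g\in\hat K^*$ we have almost surely
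\begin{align*}
\ip g{X_1}=\sum_{s\le1}\ip g{\cS_{1-s}(h\otimes\Delta L_s)}\ge\ip g{V_n}.
\end{align*}
By (S), $X_1-V_n\in\hat K$ almost surely. As $V_n\in\hat K$, \eqref{eq:normal} gives $\mathbb P(c\norm{X_1}\ge2^n)\ge1-2^{1-n}$ for every $n$, which is impossible. By Theorem~\ref{thm:main}, there is no weak solution either.
\end{proof}

\subsection{An Example in $L^1(\R;\ell^2)$}\label{sec:example}

Let $B$ be the sequence space $\ell^2$, with unit vectors $e_k$ and the cone $K$ of non-negative sequences. For independent Poisson processes $P^1,P^2,\ldots$ of rate one, put
\begin{align*}
L_t\df\sum_{k\ge1}\frac{P_t^k}{k}\,e_k.
\end{align*}
Then $\mathbb E\norm{L_t}^2=(t+t^2)\sum_kk^{-2}<\infty$. The norms of the tails of this series increase with $t$, so it converges locally uniformly, almost surely. Thus $L$ is a c\`adl\`ag L\'evy process, with L\'evy measure $\ell=\sum_k\delta_{e_k/k}$. By the Cauchy--Schwarz inequality, $I_\ell=(1/k)_{k\ge1}$ is a Pettis centering. The triplet is $(I_\ell,0,\ell)$, so $\gamma_0=0$. On the other hand,
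\begin{align*}
\int_{D_0}\norm z\,\ell(\D z)=\sum_{k\ge1}\frac1k=\infty.
\end{align*}
By Theorem~\ref{thm:counter}, the existence assertion of \cite[Proposition~2.1]{BKK} fails in the separable Banach lattice $L^1(\R;\ell^2)$, already for $p=1$.

\end{document}
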